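# A Short Proof and a Correction of Variance Contraction for One-Swap Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance contraction theorem of Ho (2025) compares one restricted swap of labels with a full relabeling. For the difference in means and the unbiased $\widehat{\mathrm{MMD}}^2$, it asserts that the two variances are $O(h^2)$ and $\Theta(h)$, with ratio $O(h)$, where $h=1/n_1+1/n_2$. We settle these assertions with one elementary lemma: after centering, each statistic can be read from either group, and multiplying the two readings gives its variance in one line. This proves the whole theorem for the mean difference and the $O(h^2)$ bound for MMD, for every swap law. The other two MMD assertions are false. The full-relabeling variance has order $h^2$, and the ratio can tend to $72/25$. Under the null hypothesis we recover the ratio $O(h)$, in probability.

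## 1 Introduction

A permutation test compares a statistic with its values on relabeled data. With a suitable randomization, the relabelings may come from any fixed distribution (Ramdas et al., 2023), so it is natural to ask how a restricted choice changes the spread of the statistic. Ho (2025) studies swaps between representatives of different blocks. The central result there, Theorem 4.3, states that

$$
\mathrm{Var}_{\rm rest}(T)=O(h^2),\qquad \mathrm{Var}_{\rm full}(T)=\Theta(h),\qquad \frac{\mathrm{Var}_{\rm rest}(T)}{\mathrm{Var}_{\rm full}(T)}=O(h), \tag{H}
$$

both for the mean difference $\Delta$ and for the unbiased squared MMD $U$ of Gretton et al. (2012). Ho computes a one-swap increment for each statistic, expanding the three sums in $U$ separately. The full-relabeling variances, and the order of $\mathrm{Var}_{\rm rest}(U)$, are attributed to classical theory.

Exact full-relabeling variances are known. The one for $\Delta$ is a textbook sampling formula. Song and Chen (2024, Theorem 2.1 and Remarks 1–2) obtain the one for $U$ from sums over pairs, triples and quadruples of indices. Zhang (2026, Proposition 4.5) gives permutation moments through the U-centering of Székely and Rizzo (2014), viewed as a least-squares residual. We use the same centering.

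Centered statistics are also harmonic polynomials on a slice of the Boolean cube. In that language, Lemma 1 below is a low-degree case of results in Filmus and Mossel (2019, Lemma 3.4, Theorem 3.10 and Lemma 3.12), whose variance argument uses symmetrization and Gaussian measures. We claim no novelty for these formulas. Our contribution is a short derivation and its use to settle (H).

**Our perspective.** After centering, each statistic is a multiple of a sum $F(A)$ over the first group, and $F(A)=\pm F(B)$. We can therefore compute $\mathbb E[F(A)F(B)]$ in place of $\mathbb E[F(A)^2]$. The groups are disjoint, so there are no overlapping index patterns to enumerate. The same representation reduces a swap to a change in a single sum.

**Contributions.** Statement (H) cannot be proved as printed, because two of its six assertions are false. We prove the other four and correct those two.

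- **Mean difference.** All three assertions hold, for an arbitrary swap law and arbitrarily unbalanced groups.
- **MMD.** The bound $\mathrm{Var}_{\rm rest}(U)=O(h^2)$ holds in the same generality, but $\mathrm{Var}_{\rm full}(U)=\Theta(h^2)$.
- **The MMD ratio.** It is $O_P(h)$ under the null. It can exceed one when the groups differ, even for Ho's own block design.

Section 2 fixes notation and the scale conditions implicit in (H). Section 3 proves the lemma, and Section 4 deduces the corrected theorem without using any result cited above. Section 5 gives the counterexample and examines the hypotheses.

## 2 Setup and the One-Swap Construction

### 2.1 Two-sample framework and notation

Let $Z_1,\dots,Z_N$ be the pooled sample. The labels split $[N]=\{1,\dots,N\}$ into sets $A,B$ of sizes $n_1,n_2\ge2$, so $h=1/n_1+1/n_2\le1$. The null hypothesis $H_0$ says that all observations are i.i.d.

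We represent the observations by Euclidean vectors $\phi_1,\dots,\phi_N$. For the mean difference, $\phi_i=Z_i$. For MMD with a fixed positive semi-definite kernel $k$, take any vectors with $\langle\phi_i,\phi_j\rangle=k_{ij}:=k(Z_i,Z_j)$. Writing $\bar\phi_C$ for the average over $C$, put

$$
\Delta=\bar\phi_A-\bar\phi_B,\qquad S^2=\frac1{N-1}\sum_i\|\phi_i-\bar\phi_{[N]}\|^2,
$$

$$
U=\frac{1}{n_1(n_1-1)}\sum_{\substack{i,j\in A\\ i\ne j}}k_{ij}+\frac{1}{n_2(n_2-1)}\sum_{\substack{i,j\in B\\ i\ne j}}k_{ij}-\frac{2}{n_1n_2}\sum_{i\in A,\,j\in B}k_{ij}.
$$

The variance of a random vector $W$ means $\mathbb E\|W-\mathbb EW\|^2$.

### 2.2 Swaps, variances and scale

Ho partitions $[N]$ into blocks and selects $\lfloor\rho N\rfloor$ representatives. The swap $(I,J)$ is uniform on the set $\mathcal P\subseteq A\times B$ of pairs of representatives in distinct blocks. We allow $(I,J)$ to have any law $w$ on $A\times B$, which may depend on the data and the labels.

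Let $T'$ be the value of $T$ after this one swap. As in Section 4 of Ho (2025), $\mathrm{Var}_{\rm rest}(T)=\mathrm{Var}_w(T')$, with data and labels fixed. The variance $\mathrm{Var}_{\rm full}(T)$ is taken with the data fixed and $A$ uniform among subsets of size $n_1$.

Since the data can be rescaled, (H) presupposes a bound on their size. Define

$$
\kappa=\max\Big\{\frac1{n_1}\sum_{i\in A}\|\phi_i\|^2,\ \frac1{n_2}\sum_{j\in B}\|\phi_j\|^2,\ \mathbb E_w\|\phi_I\|^2,\ \mathbb E_w\|\phi_J\|^2\Big\}.
$$

Then $\kappa=O(1)$ for bounded data in the case of $\Delta$, and for a bounded kernel in the case of $U$. Section 5.2 treats unbounded data. Directly from the definition,

$$
\mathbb E_w\|\phi_J-\phi_I\|^2\le4\kappa,\qquad \|\Delta\|^2\le4\kappa,\qquad S^2\le2\kappa. \tag{1}
$$

## 3 Variance by Complementation

Let $d\in\{1,2\}$, and attach a number or vector $c_e$ to each $d$-element subset $e$ of $[N]$. For $d=1$, call $c$ *centered* if $\sum_ic_i=0$. For $d=2$, call it centered if $\sum_{j\ne i}c_{ij}=0$ for every $i$. Put

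$$
F(C)=\sum_{e\subseteq C}c_e .
$$

Under full relabeling, two given disjoint $d$-sets fall in $A$ and $B$ respectively with probability $p_d$, where

$$
p_1=\frac{n_1n_2}{N(N-1)},\qquad p_2=\frac{n_1(n_1-1)n_2(n_2-1)}{N(N-1)(N-2)(N-3)}.
$$

**Lemma 1 (Complementation).** *If $c$ is centered, then $F(C^c)=(-1)^dF(C)$ for every $C\subseteq[N]$. Under full relabeling, $F(A)$ has mean zero and variance $p_d\sum_e\|c_e\|^2$.*

*Proof.* The first claim is immediate for $d=1$. For $d=2$, adding the row sums indexed by $C$ gives

$$
\sum_{i\in C,\,j\notin C}c_{ij}=-2F(C), \tag{2}
$$

and the left side is the same for $C$ and $C^c$. The mean of $F(A)$ is a multiple of $F([N])=0$. Finally, apply the first claim to $C=A$ and then to $C=e$:

$$
\mathbb E\|F(A)\|^2=(-1)^d\,\mathbb E\langle F(A),F(B)\rangle=(-1)^dp_d\sum_e\langle c_e,F(e^c)\rangle=p_d\sum_e\|c_e\|^2.\qquad\square
$$

## 4 Variance Identities for the Two Statistics

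### 4.1 Difference in sample means

**Lemma 2 (Mean difference).** *Swapping $i\in A$ with $j\in B$ gives $\Delta'-\Delta=h(\phi_j-\phi_i)$. Under full relabeling, $\Delta$ has mean zero and variance $hS^2$.*

*Proof.* Apply Lemma 1 to $c_i=\phi_i-\bar\phi_{[N]}$. Then

$$
\Delta=\frac{F(A)}{n_1}-\frac{F(B)}{n_2}=hF(A). \tag{3}
$$

The swap adds $\phi_j-\phi_i$ to $F(A)$, and the variance is $h^2p_1(N-1)S^2=hS^2$. $\square$

The update formula is also Ho's Lemma 4.1.

### 4.2 Unbiased $\widehat{\mathrm{MMD}}^2$

Choose $f\in\mathbb R^N$ to minimize $\sum_{i<j}(k_{ij}-f_i-f_j)^2$, and let $c_{ij}=k_{ij}-f_i-f_j$. The normal equations say exactly that $c$ is centered. The analogue of $S^2$ is

$$
V=\frac{1}{N(N-3)}\sum_{i\ne j}c_{ij}^2 .
$$

Comparison with $f=0$ gives $\sum_{i\ne j}c_{ij}^2\le\sum_{i\ne j}k_{ij}^2\le(\sum_ik_{ii})^2\le N^2\kappa^2$, so $V\le4\kappa^2$. Also set

$$
\gamma=\frac1{n_1(n_1-1)}+\frac1{n_2(n_2-1)}+\frac2{n_1n_2}=\frac{(N-1)(N-2)}{n_1(n_1-1)n_2(n_2-1)}.
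$$

Termwise comparison shows that $h^2\le\gamma\le2h^2$.

**Lemma 3 (MMD).** *We have $\mathrm{Var}_{\rm full}(U)=2\gamma V$. Swapping $i\in A$ with $j\in B$ gives*

$$
U'-U=\frac{2(N-1)}{n_1n_2}\,\langle\phi_j-\phi_i,\ \Delta_{ij}\rangle,\qquad \Delta_{ij}:=\bar\phi_{A\setminus\{i\}}-\bar\phi_{B\setminus\{j\}}. \tag{4}
$$

*Proof.* The terms $f_i+f_j$ contribute $2\bar f_A+2\bar f_B-2(\bar f_A+\bar f_B)=0$ to $U$, so we may replace $k$ by $c$. By Lemma 1 and (2), the three sums in $U$ become $2F(A)$, $2F(A)$ and $-2F(A)$. Hence

$$
U=2\gamma F(A).
$$

Since $\gamma p_2=1/(N(N-3))$, Lemma 1 gives the variance $4\gamma^2p_2\sum_{i<j}c_{ij}^2=2\gamma V$.

The swap adds $\sum_{l\in A\setminus\{i\}}u_l$ to $F(A)$, where $u_l=c_{jl}-c_{il}$. Over all $l\notin\{i,j\}$, the $u_l$ sum to $-c_{ij}+c_{ij}=0$. Moreover, $u_l$ differs from $\langle\phi_j-\phi_i,\phi_l\rangle$ by a constant. So the calculation (3), applied to these $N-2$ numbers, gives

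$$
\langle\phi_j-\phi_i,\Delta_{ij}\rangle=h'\sum_{l\in A\setminus\{i\}}u_l,\qquad h'=\frac1{n_1-1}+\frac1{n_2-1}.
$$

As $\gamma/h'=(N-1)/(n_1n_2)$, this proves (4). $\square$

### 4.3 Summary: variance contraction

**Theorem 4 (Variance contraction, corrected).** *For all $n_1,n_2\ge2$ and every swap law:*

*(a) $\mathrm{Var}_{\rm rest}(\Delta)=h^2\,\mathrm{Var}_w(\phi_J-\phi_I)\le4\kappa h^2$ and $\mathrm{Var}_{\rm full}(\Delta)=hS^2$.*

*(b) $\mathrm{Var}_{\rm rest}(U)\le384\kappa^2h^2$ and $2Vh^2\le\mathrm{Var}_{\rm full}(U)\le4Vh^2$.*

*(c) Under $H_0$, for each $\varepsilon\in(0,1)$, we have $\mathrm{Var}_{\rm rest}(U)\le288\kappa^2h^3/\varepsilon$ with probability at least $1-\varepsilon$.*

*In particular, suppose $\kappa=O(1)$. Then both restricted variances are $O(h^2)$. If $S^2$ is bounded away from zero, all of (H) holds for $\Delta$. If $V$ is bounded away from zero, then $\mathrm{Var}_{\rm full}(U)=\Theta(h^2)$, and under $H_0$ the variance ratio for $U$ is $O_P(h)$.*

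*Proof.* Part (a) is Lemma 2 with (1). The bounds on $\mathrm{Var}_{\rm full}(U)$ are Lemma 3 with $h^2\le\gamma\le2h^2$.

For the restricted variance of $U$, write

$$
\Delta_{ij}=\Delta-\frac{\phi_i-\bar\phi_A}{n_1-1}+\frac{\phi_j-\bar\phi_B}{n_2-1}.
$$

Here $\|\phi_i-\bar\phi_A\|^2\le\sum_{l\in A}\|\phi_l-\bar\phi_A\|^2\le n_1\kappa$ and $n_1-1\ge n_1/2$, and likewise for $B$. Thus $\|\Delta_{ij}\|^2\le3(\|\Delta\|^2+4\kappa h)$. The prefactor in (4) is at most $2h$, so Cauchy–Schwarz and (1) give

$$
\mathrm{Var}_{\rm rest}(U)\le\mathbb E_w(U'-U)^2\le48\kappa h^2\big(\|\Delta\|^2+4\kappa h\big). \tag{5}
$$

Inserting $\|\Delta\|^2\le4\kappa$ and $h\le1$ proves (b).

Under $H_0$, list the pooled observations in a random order and condition on that list. The observed set $A$ is then uniform. By Lemma 2 and Markov's inequality, $\|\Delta\|^2\le hS^2/\varepsilon\le2\kappa h/\varepsilon$ with probability at least $1-\varepsilon$. Inserting this in (5) proves (c).

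The final statements follow from (a)–(c), since $S^2\le2\kappa$ and $V\le4\kappa^2$. $\square$

## 5 Limits of the Contraction

### 5.1 The two false assertions

Theorem 4(b) gives $\mathrm{Var}_{\rm full}(U)\le16\kappa^2h^2$. So, as $h\to0$, the assertion $\mathrm{Var}_{\rm full}(U)=\Theta(h)$ fails for every bounded kernel and every sequence of data sets. The ratio bound also fails.

**Proposition 5 (Counterexample).** *There are data sets and block designs in Ho's scheme with $h\to0$, $\kappa\le1$ and $V\to1/16$, for which*

$$
\mathrm{Var}_{\rm rest}(U)/\mathrm{Var}_{\rm full}(U)\to72/25.
$$

*Proof.* Let $n_1=n_2=n$ be a multiple of $4$, and let $k(x,y)=xy$ on $\{0,1\}$. Give $A$ exactly $3n/4$ ones and $B$ exactly $n/4$ ones. Take $\rho=1$ and two blocks, the zeros and the ones. Both of Ho's blocking rules, by pooled quantiles and by kernel mean scores, produce this partition.

The difference $D=Z_J-Z_I$ equals $-1$ on $(3n/4)^2$ admissible swaps and $1$ on the other $(n/4)^2$. Hence $\mathrm{Var}_w(D)=9/25$. Since $\Delta_{IJ}=(n/2+D)/(n-1)$, formula (4) gives

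$$
U'-U=\frac{2(2n-1)}{n^2}\cdot\frac{nD/2+1}{n-1},\qquad\text{so}\qquad \mathrm{Var}_{\rm rest}(U)\sim\frac9{25}h^2 .
$$

The array $c_{ij}=(Z_i-\frac12)(Z_j-\frac12)+\frac1{4(N-1)}$ is centered and has the form $k_{ij}-f_i-f_j$, so it is the least-squares residual. Therefore $V\to1/16$ and $\mathrm{Var}_{\rm full}(U)=2\gamma V\sim h^2/8$. $\square$

On $\{0,1\}$, a Gaussian kernel is a positive multiple of $xy$ plus a function $f(x)+f(y)$. It therefore gives the same ratio for these blocks.

The example also shows that (4) must replace Ho's Lemma 4.2. For $n=4$, swapping the zero in $A$ with the one in $B$ moves $U$ from $1/8$ to $1$. Formula (4) gives the increment $7/8$, whereas that lemma gives $-3/8$.

### 5.2 The scale conditions

Ho's theorem lists no hypotheses, but some are needed: constant data have no variance, and rescaling changes both variances. For $\Delta$ nothing is lost, because the identities in Theorem 4(a) are exact. The first two assertions of (H) hold if and only if $\mathrm{Var}_w(Z_J-Z_I)=O(1)$ and $S^2=\Theta(1)$.

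Our conditions also hold almost surely in the usual sampling model. Let the groups be i.i.d. samples from two fixed laws with $\mathbb E\|\phi_i\|^2<\infty$, and let $n_1,n_2\to\infty$.

*Upper bound on $\kappa$.* If the $\phi_i$ are bounded, there is nothing to check. Otherwise, suppose that $w$ is uniform on $\mathcal P$ and $|\mathcal P|\ge\theta n_1n_2$ for a fixed $\theta>0$. Then $w(I=i)\le1/(\theta n_1)$ and $w(J=j)\le1/(\theta n_2)$, so $\kappa=O(1)$ by the strong law.

*Lower bound on $S^2$.* It is at least half the empirical variance of the larger group. So it stays away from zero when both laws have positive variance.

*Lower bound on $V$.* For distinct $a,b,s,t$, the quantity $H=k_{as}-k_{at}-k_{bs}+k_{bt}$ is unchanged when $c$ replaces $k$. Thus $H^2\le4(c_{as}^2+c_{at}^2+c_{bs}^2+c_{bt}^2)$. The larger group has at least $N(N-2)/4$ ordered pairs, so the average of $H^2$ over its quadruples is at most $64V$.

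A U-statistic with an integrable kernel converges almost surely to its mean (Hoeffding, 1961). Hence $V$ stays away from zero if $\mathbb EH^2>0$ under both laws. For the Gaussian and linear kernels this holds unless a law is a point mass, because $H$ is continuous and is positive at $(x,y,x,y)$ for $x\ne y$.

### 5.3 Other readings of the two variances

*Resampling the data.* The order $h$ is correct for the sampling variance of $U$ under a nondegenerate fixed alternative, by the classical argument of Hoeffding (1948). Let $|k|\le K$, let $X,Y$ have the two laws, and put $g(z)=\mathbb Ek(z,X)-\mathbb Ek(z,Y)$. Then

$$
\frac{4\,\mathrm{Var}\,g(X)}{n_1}+\frac{4\,\mathrm{Var}\,g(Y)}{n_2}\le\mathrm{Var}(U)\le64K^2h .
$$

The left side equals $\sum_l\mathrm{Var}\,\mathbb E[U\mid Z_l]$, so the lower bound is Bessel's inequality. For the upper bound, $U$ is the average of $H$ over distinct $a,s\in A$ and distinct $b,t\in B$, and $|H|\le4K$. Two terms are independent unless they share an index, which happens for a fraction at most $4h$ of the pairs.

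So if $g(X)$ and $g(Y)$ have positive variance, (H) holds for $U$ with $\mathrm{Var}(U)$ in place of $\mathrm{Var}_{\rm full}(U)$. This is not, however, the variance of the permutation distribution.

*Many swaps.* The bound $O(h^2)$ concerns a single swap. Take singleton blocks, $\rho=1$ and $n_1=n_2=n$. A uniform choice of $L$ disjoint swaps exchanges independent uniform $L$-subsets of $A$ and $B$. By Lemma 1, applied within each group, the resulting mean difference has variance

$$
h^2\,\frac{L(n-L)}{n}\,(S_A^2+S_B^2),
$$

where $S_A^2,S_B^2$ are the within-group sample variances. For $L=n/2$ this equals $h(S_A^2+S_B^2)/2$, which is of order $h$.

## 6 Conclusion

One complementation identity yields the full-relabeling variances and the one-swap increments of both statistics, with no use of the block structure. Ho's theorem holds for the mean difference. For MMD the restricted bound holds, the full variance has order $h^2$, and the contraction by a factor $h$ holds under the null but can fail under an alternative. These results concern variances only, and they do not establish the power comparison that Ho draws from (H).
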